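# The Cost of Contrast in Probabilistic Adjoint Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic sensitivity analysis estimates a gradient by conditioning a Gaussian process on the adjoint equation. Its error is bounded by the posterior standard deviation times a norm of the true adjoint state. We determine how far this bound can be improved by the choice of prior and collocation points. The model is a conductivity equation in $d$ dimensions with finitely many smoothly blended zones. Log-conductivities lie in $[0,\Lambda]$, that of the boundary zone lies in $[0,1]$, and adjoint sources lie in a ball of $H^s$ for an integer $s>d/2$.

Among all Gaussian priors that are stationary in the parameter, the best needs $(e^{\operatorname{diam}P}/\epsilon)^{d/s}$ points, up to a factor polynomial in $\Lambda$, to certify a small error $\epsilon$ at the hardest point of a parameter set $P$. This allows for information recycled from other parameter values. If the norm need only account for sources near the current parameter, the diameter is replaced by the Chebyshev radius of $P$ in Hilbert's projective metric. Both results rest on a lower bound that holds for every Gaussian prior. For Matérn priors, the posterior mean itself has an error of order one until the number of points reaches a power of the contrast. A conductivity-dependent prior, or a complete set of coarse test functions, reduces the cost to a polynomial in $\Lambda$.

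## 1 Introduction

Calibrating a differential equation model requires gradients at many parameter values, and each gradient requires the solution of a linear sensitivity equation. Cockayne and Duncan [2021] proposed to treat these solutions as a single unknown function of space and parameter. They give it a Gaussian prior and condition on a limited number of local evaluations of the equation. Their accuracy guarantee, Proposition 3.3 of that paper, holds for general priors and information functionals. It leaves open how much the best choices can achieve.

We answer this question for their running example, steady flow through a medium with unknown conductivity. In groundwater problems the conductivity can vary over many orders of magnitude. In our model the gradient stays bounded as this contrast grows. Nevertheless, every prior that is stationary in the parameter needs a number of points that grows as a power of the contrast, and we identify the optimal power.

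The reason is Newton's shell theorem. Take a source concentrated between the collocation points of a highly conductive zone, and smooth it by radial averaging. The solution changes only inside the zone, and the change is inversely proportional to the conductivity. The first source is invisible to the method, while the second is an ordinary smooth source with an effect of order one on the gradient. To separate the two solutions, the prior must regard their tiny difference as implausible. It must therefore already encode the conductivity of the zone.

### 1.1 Related Work

Error bounds for symmetric collocation appear in Franke and Schaback [1998] and Wendland [2004], and for nonlinear and parametric equations in Batlle et al. [2025]. These are upper bounds for given kernels, with constants that depend on the stability of the equation. Schaback [2015] showed that symmetric collocation is optimal over the unit ball of a given kernel's space. We optimise over the kernel as well, for a prescribed class of sources.

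For a fixed equation, the lower bound $n^{-s/d}$ follows from Bakhvalov's construction of bumps between sample points [see Novak, 1988], which we also use. We know of no earlier lower bound that gives the dependence on the contrast uniformly over Gaussian priors.

Contrast-robust approximation is studied by Berlyand and Owhadi [2010] and Chu et al. [2010]. Owhadi [2015] adapts the prior to the operator by randomising the source, so that the covariance involves the Green's function. Our adapted prior needs only values of the conductivity. It is similar in spirit to the time-varying amplitudes that Bosch et al. [2021] use in probabilistic ODE solvers.

Conditioning on Galerkin test functions is developed by Pförtner et al. [2022]. Our flux estimate is a continuum version of the fact that no edge of an electrical network carries more than the injected current [Lyons and Peres, 2016]. Its proof uses truncations in the manner of Boccardo and Gallouët [1989].

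### 1.2 Contributions

The results below concern the model of Section 2.

- We associate with every Gaussian prior a vector of log-conductivities that it expects. The cost of certifying a gradient from local information is exponential in the mismatch between this vector and the true parameter (Theorem 3.1).
- We construct priors that attain the bound up to a factor polynomial in $\Lambda$ (Theorem 3.2). This determines the optimal cost over all priors stationary in the parameter (Theorem 3.3).
- For Matérn priors of the form used by Cockayne and Duncan, we show that the posterior mean itself fails (Proposition 4.1).
- We give two modifications, each of which makes the cost polynomial in $\Lambda$ (Proposition 4.4).

### 1.3 Structure of the Paper

Section 2 sets up the model and the method. Section 3 states the main results, Section 4 applies them to particular priors and designs, and Section 5 concludes. All proofs are in Section S1.

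### 1.4 Notation

For $y\in\mathbb R^m$, let $\max y$ be its largest entry and let $\operatorname{osc}y=\max y+\max(-y)$. For $Q\subset\mathbb R^m$, let $Q^+=Q+[-1,1]^m$. Fix $\theta\in C_c^\infty((-1,1)^m)$ with $\theta(0)=1$, and write
$$(z\otimes\theta_p)(x,p')=z(x)\theta(p'-p).$$

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\theta$ and on the domain, zones and indices $s,t$ introduced below. In particular, they do not depend on the prior, the design, $p$ or $\Lambda$. We write $A\lesssim A'$ for $A\le C\Lambda^CA'$.

## 2 Background

### 2.1 The Conductivity Model

Let $D\subset\mathbb R^d$ be a bounded smooth domain and let $m\ge2$. The zones are described by smooth functions $\phi_1,\dots,\phi_m\ge0$ on $\mathbb R^d$ that sum to one. We assume that $\phi_1=1$ outside a compact subset of $D$, and that $\phi_i=1$ on an open ball $Z_i$ with $\overline{Z_i}\subset D$. Set
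$$\kappa(x,p)=\exp\Big(\sum_{i=1}^mp_i\phi_i(x)\Big),\qquad L_pv=-\nabla\cdot(\kappa(\cdot,p)\nabla v).$$
The state $U(\cdot,p)\in H^1_0(D)$ solves $L_pU=1$. This is an instance of Example 2.1 of Cockayne and Duncan [2021]. Gradients are required on a nonempty set
$$P\subset P_\Lambda:=[0,1]\times[0,\Lambda]^{m-1},\qquad\Lambda\ge2,$$
so the contrast is at most $e^\Lambda$.

Consider the objective $g(p)=\int_Df(x,p)U(x,p)\,dx$. For a general objective, the role of $f$ is played by its derivative with respect to the state. The adjoint state $\beta_f(\cdot,p)\in H_0^1(D)$ solves $L_p\beta_f=f(\cdot,p)$, and
$$\frac{\partial g}{\partial p_i}=\int_D\frac{\partial f}{\partial p_i}U+\mathcal J_i\beta_f,\qquad \mathcal J_iv:=-\int_D\phi_i\,\kappa\nabla U\cdot\nabla v(\cdot,p).$$
Only the terms $\mathcal J_i\beta_f$ need to be estimated.

Fix integers $s>d/2$ and $t>m/2$. For $Q\subset P_\Lambda$, let $\mathcal F(Q)$ consist of the smooth functions $f$ on $\overline D\times\mathbb R^m$ that vanish for $p\notin Q^+$ and satisfy
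$$\|\partial_p^\alpha f(\cdot,p)\|_{H^s(D)}\le1\qquad\text{for all }p\text{ and all }|\alpha|\le t.$$
We write $\mathcal F(p)$ when $Q=\{p\}$. By Lemma S1, the gradients of these objectives are bounded on $P_\Lambda$ independently of $\Lambda$.

### 2.2 Probabilistic Adjoint Sensitivity Analysis

A *prior* is a Gaussian process on $D\times\mathbb R^m$ with mean $a$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. For fixed $p$, we require $a$ and the elements of $\mathcal H$ to lie in $H_0^1(D)$, and the $\mathcal J_i$ to be bounded on $\mathcal H$. The prior is *stationary in the parameter* if its covariance depends on $(p,p')$ only through $p-p'$. Its spatial structure is unrestricted.

A *design* consists of $n\ge1$ information functionals
$$\mathcal I_jv=\ell_j\big(L_{p^j}v(\cdot,p^j)\big),$$
defined at $a$ and bounded on $\mathcal H$. Each $\ell_j$ is a distribution, and the data are $\ell_j(f(\cdot,p^j))$. The points $p^j\in\mathbb R^m$ are arbitrary, which allows for recycling.

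Choose $c_0>0$ so that, for each $i$, the ball concentric with $Z_i$ and of half its radius contains a cube of side $5c_0$. A design is *local* if the support of every $\ell_j$ has diameter at most $c_0n^{-1/d}$. Point collocation is always local. So is a subset of the basis functions of a uniform finite element mesh, until it comprises a fixed fraction of them. Such subsets are used in Section 5.2 of Cockayne and Duncan [2021].

Let $\sigma(p)$ be the square root of the trace of the posterior covariance of the gradient at $p$. Proposition 3.3 of that paper, applied to each component, bounds the Euclidean error of the posterior mean gradient by $\sigma(p)\|\beta_f-a\|_{\mathcal H}$. The resulting guarantee over $\mathcal F(Q)$ is
$$\sigma(p)B(Q),\qquad B(Q):=\sup_{f\in\mathcal F(Q)}\|\beta_f-a\|_{\mathcal H}.\tag{1}$$
We regard it as infinite when $B(Q)=\infty$, and write $B(p)$ for $B(\{p\})$.

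The number $B(Q)$ has a statistical meaning. It is the least $B$ such that every linear combination of values of every admissible adjoint state lies within $B$ prior standard deviations of its prior mean. A lower bound on (1) therefore limits the contraction of any prior that regards all admissible states as plausible.

## 3 Theoretical Analysis

### 3.1 A Lower Bound for Every Gaussian Prior

Define the *profile* of a prior by
$$w_i(p)=\log\sup\big\{\|z\otimes\theta_p\|_{\mathcal H}:\ z\in C_c^\infty(Z_i),\ \|z\|_{H^{s+2}(\mathbb R^d)}\le1\big\},$$
using the rotation-invariant Fourier norm on $H^{s+2}(\mathbb R^d)$. The prior regards all such perturbations of size $e^{-w_i(p)}$ in zone $i$ as plausible. Admissible sources produce perturbations of size $e^{-p_i}$. Thus $w(p)$ can be read as the vector of log-conductivities that the prior expects.

**Theorem 3.1** (Lower bound). *For every Gaussian prior and every $p\in P_\Lambda$ with $B(p)<\infty$, the profile $w(p)$ is finite, and every local design of size $n$ satisfies*
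$$\sigma(p)B(p)\ge c\min\big\{1,\ e^{\operatorname{osc}(p-w(p))}\,n^{-s/d}\big\}.$$

The proof does not use smoothness of the $\phi_i$, so the theorem also covers piecewise constant conductivities.

### 3.2 Priors that Attain the Bound

Let $b:\mathbb R^m\to\mathbb R^m$ be smooth, with partial derivatives of orders $1,\dots,t$ bounded by one. Suppose that $|b_1|\le2$ and $|b|_\infty\le3\Lambda$ on $P_\Lambda^+$. We construct a prior suited to the log-conductivities $b(p)$.

Fix $\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $k\in\mathbb Z^d$ put
$$\psi_k=\psi(\cdot/\rho-k),\qquad Q_k=\rho(k+[-1,1]^d),\qquad \rho=c/\Lambda.$$
Call $k$ *interior* if $Q_k\subset D$. We take $c$ so small that $\phi_1=1$ within distance $4\sqrt d\rho$ of $\partial D$. The prior is the law of
$$X(x,p)=\sum_{k\text{ interior}}\xi_k(p)\psi_k(x)+\frac{Y(x,p)}{\kappa(x,b(p))}.\tag{2}$$
Here the $\xi_k$ and $Y$ are independent centred Gaussian processes. Each $\xi_k$ has RKHS $H^t(\mathbb R^m)$, and $Y$ has RKHS $H^t(\mathbb R^m;H^{s+2}(D)\cap H_0^1(D))$.

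The first term allows a conductive zone to sit at a potential of order one. The second scales the roughness by the inverse of the expected conductivity. If $b$ is constant, the prior is stationary in the parameter.

**Theorem 3.2** (Upper bound). *For the prior (2) and every nonempty $Q\subset P_\Lambda$,*
$$B(Q)\lesssim\sup_{p\in Q}e^{\max(b(p)-p)}.$$
*For $p\in P_\Lambda$ and $n\ge C\Lambda^C$, there are $n$ collocation points at the parameter $p$ for which*
$$\sigma(p)\lesssim e^{\max(p-b(p))}n^{-s/d}.$$
*In particular, $\sigma(p)B(p)\lesssim e^{\operatorname{osc}(p-b(p))}n^{-s/d}$.*

### 3.3 The Cost of Stationarity

Let $N_{\rm glob}(\epsilon,P)$ be the least $n$ for which some prior, stationary in the parameter, has the following property: for each $p\in P$ there is a local design of size at most $n$ with $\sigma(p)B(P)\le\epsilon$.

Define $N_{\rm loc}(\epsilon,P)$ in the same way, with $B(p)$ in place of $B(P)$. This is more generous to the method. It corresponds to an ideal recalibration of the prior amplitude as the optimiser moves. Finally, put
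$$\operatorname{diam}P=\sup_{p,p'\in P}|p-p'|_\infty,\qquad\operatorname{rad}P=\inf_{w\in\mathbb R^m}\sup_{p\in P}\operatorname{osc}(p-w).$$
The quantity $\operatorname{osc}(p-w)$ is Hilbert's projective distance between $\kappa(\cdot,p)$ and $\kappa(\cdot,w)$, so $\operatorname{rad}P$ is a Chebyshev radius in that metric.

**Theorem 3.3** (Optimal cost). *There is $\epsilon_0>0$, independent of $\Lambda$, such that for every nonempty $P\subset P_\Lambda$ and every $0<\epsilon\le\epsilon_0$,*
$$c\Big(\frac{e^{\operatorname{diam}P}}{\epsilon}\Big)^{d/s}\le N_{\rm glob}(\epsilon,P)\lesssim\Big(\frac{e^{\operatorname{diam}P}}{\epsilon}\Big)^{d/s},$$
$$c\Big(\frac{e^{\operatorname{rad}P}}{\epsilon}\Big)^{d/s}\le N_{\rm loc}(\epsilon,P)\lesssim\Big(\frac{e^{\operatorname{rad}P}}{\epsilon}\Big)^{d/s}.$$

**Example 3.4** (Inclusions). Let $R=e^\Lambda$. For one inclusion whose conductivity ranges over $[1,R]$, we have $P=\{0\}\times[0,\Lambda]$. Up to powers of $\log R$, the two costs are $(R/\epsilon)^{d/s}$ and $(\sqrt R/\epsilon)^{d/s}$. For two or more independently varying inclusions, both the diameter and the radius equal $\Lambda$. Recalibrating the amplitude then leaves the exponent unchanged.

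## 4 Applications

### 4.1 Matérn Priors

Section 3 concerns the guarantee (1). For Matérn priors we can also bound the actual error from below.

Consider the centred prior with covariance $q(x)q(x')k_\nu((x,p),(x',p'))$. Here $k_\nu$ is a Matérn kernel on $\mathbb R^{d+m}$ with $\nu>2$, and $q$ is smooth on $\overline D$, positive in $D$ and zero on $\partial D$. Cockayne and Duncan use a covariance of this form with $\nu=5/2$. In this subsection, constants may also depend on the covariance and on the fixed source.

**Proposition 4.1** (Failure of the posterior mean). *Let $p\in P_\Lambda$ and $1\le i\le m$.*

*(a) Fix a nonzero $f_0\ge0$ in $C_c^\infty(Z_i)$, and let $f=f_0\otimes\theta_p$. For any $n\le c\,e^{p_i/(\nu+1/2)}$ collocation points in $D\times\mathbb R^m$, the posterior mean gradient at $p$ has error at least $c$.*

*(b) Let $s'=\nu-2+(d+m)/2$. For any local design of size $n\le c\,e^{p_id/s'}$, there is $f\in\mathcal F(p)$ for which this error is at least $c$. If all information is collected at $p$, the same holds with $s'=\nu-2+d/2$.*

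For $d=2$ and $\nu=5/2$, a zone of conductivity $R$ thus requires at least of order $R^{4/3}$ points at a single parameter. With arbitrary recycling it requires at least of order $R^{1/3}$ points, an exponent independent of $m$.

A similar failure occurs in the forward mode for unstable dynamics.

**Proposition 4.2** (Forward mode). *Fix $\lambda>0$ and $f\in C_c^\infty(1,2)$ with $\int e^{-\lambda x}f(x)\,dx=1$. For $T\ge2$, consider the sensitivity equation $X'=\lambda X+f$, $X(0)=0$, on $[0,T]$, so that $X(T)=e^{\lambda T}$. Condition the centred prior with covariance $xx'k_{5/2}(x,x')$ on the equation at any $n\ge1$ points. The posterior mean of $X(T)$ has modulus at most $CTn^2$, and its standard deviation is at most $CT$. Here $C$ may depend on $\lambda$, but not on $T$ or the points.*

### 4.2 Refitting Hyperparameters

The profile does not depend on the prior mean, and a change of amplitude shifts all its entries equally. Theorem 3.1 therefore also limits what hyperparameter selection can achieve.

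**Corollary 4.3.** *Let $\epsilon\le\epsilon_0$, and allow the prior and a local design of size at most $n$ to be chosen with knowledge of $p$.*

*(a) Suppose that the covariance is chosen, up to amplitude, from fewer than $2^{m-1}$ covariances stationary in the parameter. Achieving $\sigma(p)B(p)\le\epsilon$ for every $p\in P_\Lambda$ requires $n\ge c(e^{\Lambda/2}/\epsilon)^{d/s}$.*

*(b) Suppose that an isometry of $D$ maps $Z_i$ onto $Z_k$ and preserves the covariance. Achieving $\sigma(p)B(p)\le\epsilon$ requires $n\ge c(e^{|p_i-p_k|}/\epsilon)^{d/s}$.*

Part (b) covers every spatially isotropic kernel with a symmetric boundary factor, whatever its smoothness and length-scale.

### 4.3 Removing the Barrier

The lower bounds in Theorem 3.3 need both stationarity and locality.

**Proposition 4.4** (Two remedies). *Let $0<\epsilon\le1$ and $p\in P_\Lambda$. Each of the following achieves $\sigma(p)B(P_\Lambda)\le\epsilon$.*

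*(a) The prior (2) with $b(p)=p$, and $n\lesssim\epsilon^{-d/s}$ collocation points.*

*(b) The prior (2) with $b=0$, which is stationary in the parameter, and $n\lesssim\epsilon^{-d}$ test functions. These are all the multilinear hat functions of a uniform grid whose supports lie in $D$.*

A complete set of coarse finite element equations can therefore be exponentially more efficient, as a function of $\Lambda$, than any sparse selection of fine ones.

## 5 Conclusion

For a zonal conductivity model we have determined, up to logarithmic factors in the contrast, the number of local observations that a parameter-stationary Gaussian prior needs to certify a gradient. Neither the placement of points nor recycling removes the polynomial dependence on the contrast. It can be removed by building the conductivity into the prior, or by using test functions that leave no gaps. The groundwater experiment of Cockayne and Duncan has low contrast, so these results do not conflict with its reported performance.

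The results have three limitations. For arbitrary priors the lower bound concerns the guarantee (1), and failure of the posterior mean is stated only for Matérn priors. We have not determined the exact exponent for the jointly isotropic Matérn prior under arbitrary recycling. Finally, we count information functionals rather than arithmetic operations, and the constants depend on the geometry of the zones.

## References

P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. *J. Comput. Phys.* 520, 2025.

L. Berlyand and H. Owhadi. Flux norm approach to finite dimensional homogenization approximations with non-separated scales and high contrast. *Arch. Ration. Mech. Anal.* 198, 2010.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87, 1989.

N. Bosch, P. Hennig and F. Tronarp. Calibrated adaptive probabilistic ODE solvers. *AISTATS*, 2021.

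C.-C. Chu, I. G. Graham and T. Y. Hou. A new multiscale finite element method for high-contrast elliptic interface problems. *Math. Comp.* 79, 2010.

J. Cockayne and A. B. Duncan. Probabilistic gradients for fast calibration of differential equation models. *SIAM/ASA J. Uncertain. Quantif.* 9, 2021. arXiv:2009.04239.

C. Franke and R. Schaback. Convergence order estimates of meshless collocation methods using radial basis functions. *Adv. Comput. Math.* 8, 1998.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

H. Owhadi. Bayesian numerical homogenization. *Multiscale Model. Simul.* 13, 2015.

M. Pförtner, I. Steinwart, P. Hennig and J. Wenger. Physics-informed Gaussian process regression generalizes linear PDE solvers. arXiv:2212.12474, 2022.

R. Schaback. A computational tool for comparing all linear PDE solvers. *Adv. Comput. Math.* 41, 2015.

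G. Schwarz. *Hodge Decomposition: A Method for Solving Boundary Value Problems*. Springer, 1995.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

---

# Supplementary Material

## S1 Proofs

Besides standard elliptic theory and the formulae for Gaussian conditioning, we use three published facts.

**Gaffney's inequality** [Schwarz, 1995]. If $k\ge0$ is an integer and $F\in H^{k+1}(D;\mathbb R^d)$ is normal to $\partial D$, then
$$\|F\|_{H^{k+1}}\le C\big(\|\operatorname{div}F\|_{H^k}+\|\operatorname{curl}F\|_{H^k}+\|F\|_{L^2}\big),$$
where $\operatorname{curl}F=(\partial_iF_j-\partial_jF_i)_{i,j}$.

**The sampling inequality** [Wendland, 2004, Section 11.6]. If $f\in H^s(D)$, with $s>d/2$ an integer, vanishes on a set of sufficiently small fill distance $h$, then $\|f\|_{L^2}\le Ch^s\|f\|_{H^s}$. By interpolation, also $\|f\|_{H^{s-1}}\le Ch\|f\|_{H^s}$.

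**The Matérn RKHS** [Wendland, 2004, Chapter 10]. The RKHS of $k_\nu$ on $\mathbb R^N$ is $H^{\nu+N/2}(\mathbb R^N)$, with an equivalent norm.

### S1.1 Lemmas

For a given $p$, put $\mathcal S=-\sum_i\mathcal J_i$. Since $\sum_i\phi_i=1$ and $L_pU=1$,
$$\mathcal Sv=\int_Dv(x,p)\,dx,\qquad\mathcal S\beta_f=\int_DU(x,p)f(x,p)\,dx.\tag{S1}$$
The posterior standard deviation $\sigma_{\mathcal S}$ of this functional is at most $\sqrt m\,\sigma(p)$. Likewise, the error of its posterior mean is at most $\sqrt m$ times the error of the gradient.

**Lemma S1.** *For $p\in P_\Lambda$, we have $U\ge c$ on every $Z_i$. Moreover, $\|\partial_{p_i}U\|_{L^2}\le C$ and*
$$\mathcal J_iv=\int_D\kappa\,\nabla\partial_{p_i}U\cdot\nabla v(\cdot,p).\tag{S2}$$

*Proof.* Choose $\delta>0$ so that $\phi_1=1$ within distance $2\delta$ of $\partial D$, and so that every $Z_i$ lies in $D'=\{x\in D:\operatorname{dist}(x,\partial D)>\delta\}$. The maximum principle gives $U\ge0$. On the ball of radius $\delta/2$ about any point of $\partial D'$, we have $-\Delta U=e^{-p_1}\ge e^{-1}$. Comparison with a quadratic gives $U\ge\delta^2/(8ed)$ on $\partial D'$. The maximum principle extends this bound to $D'$.

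Differentiating the weak form of $L_pU=1$ gives (S2). Taking $v=\partial_{p_i}U$ and applying the Cauchy–Schwarz inequality yields
$$\int\kappa|\nabla\partial_{p_i}U|^2\le\int\kappa|\nabla U|^2=\int U.$$
Since $\kappa\ge1$, Poincaré's inequality bounds $\int U$, and then $\|\partial_{p_i}U\|_{L^2}$, by a constant. ∎

The next lemma constructs the invisible source and its radial average.

**Lemma S2.** *Fix $i$, a real $s'\ge0$ and a local design of size $n$. There are $r,\bar r,z\in C_c^\infty(Z_i)$ such that $r\ge0$, $\int r=1$, $\ell_j(r)=0$ for all $j$, and*
$$r=\bar r-\Delta z,\qquad\|\bar r\|_{H^s}\le C,\qquad\|r\|_{H^{s'}}+\|z\|_{H^{s'+2}}\le Cn^{s'/d}.$$
*The constants may depend on $s'$.*

*Proof.* Take a cube of side $5c_0$ in the concentric half of $Z_i$. Divide it into $K^d$ equal open cubes, where $K=\lceil4n^{1/d}\rceil\le5n^{1/d}$. The support of each $\ell_j$ meets at most $2^d$ of them, and $2^dn\le K^d/2$. So at least half of the cubes meet no support.

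Place a rescaled copy of a fixed nonnegative bump in each of these cubes, and normalise the sum to have integral one. The resulting function $r$ has amplitude at most $C$. It satisfies $\|r\|_{H^k}\le C_kK^k$ for integers $k\ge0$, and hence for real $k\ge0$ by interpolation.

Let $\omega$ be a fixed smooth radial probability density, supported in a ball about the origin of one quarter the radius of $Z_i$. Let $\Gamma$ be the fundamental solution of $-\Delta$. By the mean value property, $\Gamma-\omega*\Gamma$ vanishes outside that ball. Set
$$\bar r=\omega*r,\qquad z=(\Gamma-\omega*\Gamma)*r.$$
Both functions have compact support in $Z_i$, and $-\Delta z=r-\bar r$. Young's inequality gives $\|\bar r\|_{H^s}\le\|\omega\|_{H^s}$.

Finally, $\hat z(\xi)=(1-\hat\omega(\xi))|\xi|^{-2}\hat r(\xi)$, and $|1-\hat\omega(\xi)|\le C\min\{1,|\xi|^2\}$. Hence $\|z\|_{H^{s'+2}}\le C\|r\|_{H^{s'}}$. ∎

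**Lemma S3.** *Fix a prior, $p\in P_\Lambda$, an index $i$, a real $s'\ge0$ and a local design of size $n$. Suppose that for each $z\in C_c^\infty(Z_i)$ there is $v\in\mathcal H$, with $\|v\|_{\mathcal H}\le M\|z\|_{H^{s'+2}}$, that agrees with $z\otimes\theta_p$ at the parameter values $p,p^1,\dots,p^n$. Let $E$ be the supremum over $f\in\mathcal F(p)$ of the error of the posterior mean of $\mathcal S\beta_f$. Then*
$$E+\sigma_{\mathcal S}\,Me^{-p_i}n^{s'/d}\ge c.$$

*Proof.* The posterior mean of $\mathcal S\beta_f$ has the form $\gamma_0+\sum_j\gamma_j\ell_j(f(\cdot,p^j))$. The coefficients do not depend on $f$, and
$$\Big\|\mathcal S-\sum_j\gamma_j\mathcal I_j\Big\|_{\mathcal H^*}=\sigma_{\mathcal S}.$$
Define the linear functional
$$\mathcal E(f)=\int_DU(x,p)f(x,p)\,dx-\sum_j\gamma_j\ell_j(f(\cdot,p^j)).$$
By (S1), the error for the source $f$ is $|\mathcal E(f)-\gamma_0|$. Since $\mathcal F(p)$ is symmetric, $|\mathcal E(f)|\le E$ on $\mathcal F(p)$.

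Take $r,\bar r,z$ from Lemma S2, and let $\eta(p')=e^{p_i'-p_i}\theta(p'-p)$. Every $\ell_j$ annihilates $r$, so Lemma S1 gives
$$c\le\int Ur=\mathcal E(r\eta)=\mathcal E(\bar r\eta)+\mathcal E(-\eta\Delta z).$$
A fixed multiple of $\bar r\eta$ belongs to $\mathcal F(p)$, so the first term is at most $CE$.

On $Z_i$ we have $L_{p'}=-e^{p_i'}\Delta$. Therefore $e^{-p_i}z\otimes\theta_p$ is exactly the adjoint state of the source $-\eta\Delta z$. With $v$ as in the hypothesis,
$$\mathcal E(-\eta\Delta z)=e^{-p_i}\Big(\mathcal S-\sum_j\gamma_j\mathcal I_j\Big)v\le Ce^{-p_i}\sigma_{\mathcal S}Mn^{s'/d}.\qquad∎$$

The upper bounds rest on an estimate for the flux whose constant is polynomial in the logarithm of the contrast. For $p\in P_\Lambda^+$, we have $\kappa\ge e^{-1}$, and each spatial derivative of $\log\kappa$ is $O(\Lambda)$. In particular, $\kappa$ varies by at most a constant factor on each cube $Q_k$. The last two properties also hold for $\kappa(\cdot,b(p))$.

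**Lemma S4.** *Let $p\in P_\Lambda^+$ and $v\in H^{s+2}(D)\cap H_0^1(D)$. For $l\in\{s-1,s\}$,*
$$\|\kappa\nabla v\|_{H^{l+1}}\lesssim\|L_pv\|_{H^l}.$$

*Proof.* Write $f=L_pv$ and $F=\kappa\nabla v$. Then $F$ is normal to $\partial D$, and
$$\operatorname{div}F=-f,\qquad\partial_iF_j-\partial_jF_i=F_j\,\partial_i\log\kappa-F_i\,\partial_j\log\kappa.$$
Apply Gaffney's inequality at orders $l,l-1,\dots,0$. Since $l+1>d/2$, Sobolev embedding then gives
$$\|F\|_{L^\infty}+\|F\|_{H^{l+1}}\lesssim\|f\|_{H^l}+\|F\|_{L^2}.\tag{S3}$$

It remains to bound $\|F\|_{L^2}$. Extend $v$ by zero to a Lipschitz function on $\mathbb R^d$. For each of the $O(\Lambda^d)$ cubes $Q_k$ that meet $D$, let $\kappa_k=\max_{Q_k}\kappa$, and let $A_k$ be the interval $v(Q_k)$. Then $\kappa_k|A_k|\le C\rho\|F\|_{L^\infty}$. Define
$$\Phi(y)=\sum_k\kappa_k\int_0^y\mathbf 1_{A_k}.$$
This function is Lipschitz and piecewise linear, with $\Phi(0)=0$ and $\|\Phi\|_{L^\infty}\lesssim\|F\|_{L^\infty}$. Hence $\Phi(v)\in H_0^1(D)$, and almost everywhere
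$$\nabla\Phi(v)=\Big(\sum_k\kappa_k\mathbf 1_{A_k}(v)\Big)\nabla v.$$
The bracket is at least $\kappa$, because every point of $D$ lies in some $Q_k$. Testing the equation with $\Phi(v)$ and using (S3), we obtain
$$\|F\|_{L^2}^2\le\int\kappa\nabla v\cdot\nabla\Phi(v)=\int f\,\Phi(v)\lesssim\|f\|_{H^l}\big(\|f\|_{H^l}+\|F\|_{L^2}\big).$$
Thus $\|F\|_{L^2}\lesssim\|f\|_{H^l}$. Substitution in (S3) completes the proof. ∎

**Lemma S5.** *Let $f\in\mathcal F(P_\Lambda)$, $p\in P_\Lambda^+$ and $|\alpha|\le t$. If $v$ is $\partial_p^\alpha\beta_f(\cdot,p)$ or $\partial_p^\alpha U(\cdot,p)$, then*
$$\|\kappa\nabla v\|_{H^{s+1}}+\|v\|_{H^{s+2}}\lesssim1.$$

*Proof.* Differentiating the equation gives
$$L_p\partial_p^\alpha\beta_f=\partial_p^\alpha f+\sum_{\alpha'<\alpha}\binom{\alpha}{\alpha'}\nabla\cdot\big(\phi^{\alpha-\alpha'}\kappa\nabla\partial_p^{\alpha'}\beta_f\big).$$
The bound on the flux follows from Lemma S4 by induction on $|\alpha|$. Dividing by $\kappa\ge e^{-1}$ and applying Poincaré's inequality bounds $v$. The same argument applies to $U$, whose source is constant. ∎

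### S1.2 Proofs of Main Results

*Proof of Theorem 3.1.* For $f\in\mathcal F(p)$, we have $\beta_f=\frac12[(\beta_f-a)-(\beta_{-f}-a)]$, so $\|\beta_f\|_{\mathcal H}\le B(p)$.

Let $z\in C_c^\infty(Z_k)$ with $\|z\|_{H^{s+2}}\le1$. The function $z\otimes\theta_p$ is the adjoint state of the source $-e^{p_k'}\theta(p'-p)\Delta z$, which lies in $Ce^{p_k}\mathcal F(p)$. Hence
$$e^{w_k(p)-p_k}\le CB(p)\qquad\text{for every }k.\tag{S4}$$
Nonzero functions have positive norm, so $w(p)$ is finite.

Apply Lemma S3 with $s'=s$ and $M=e^{w_i(p)}$. Since $E\le\sigma_{\mathcal S}B(p)$,
$$\sigma(p)\big(B(p)+e^{w_i(p)-p_i}n^{s/d}\big)\ge c\qquad\text{for every }i.\tag{S5}$$
Let $i$ index the largest entry of $p-w(p)$, and $k$ the smallest. By (S4),
$$e^{w_i(p)-p_i}\le CB(p)e^{-\operatorname{osc}(p-w(p))}.$$
Substitution in (S5) proves the theorem. ∎

*Proof of Theorem 3.2.* Write $\kappa_b=\kappa(\cdot,b(p))$. The RKHS of (2) consists of the functions $\sum_ky_k(p)\psi_k+z/\kappa_b$. Its squared norm is the minimum of
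$$\sum_k\|y_k\|_{H^t}^2+\|z\|_{H^t(H^{s+2})}^2$$
over all such representations.

*Step 1: the norm of the adjoint state.* For a function $v$ on $D$, let $v_k$ be its mean on $Q_k$ if $k$ is interior, and zero otherwise. Put $\Pi v=\sum_kv_k\psi_k$, so that
$$v-\Pi v=\sum_k\psi_k(v-v_k).$$
Take $v=\partial_p^\alpha\beta_f(\cdot,p)$, with $f\in\mathcal F(Q)$, $p\in Q^+$ and $|\alpha|\le t$. The $\phi_i$ are convex weights, so $\kappa_b/\kappa\le e^{\max(b(p)-p)}$ everywhere. On an interior cube, Poincaré's inequality and Lemma S5 give
$$\|\kappa_b\psi_k(v-v_k)\|_{H^{s+2}}\lesssim\Big(\max_{Q_k}\kappa_b\Big)\|\nabla v\|_{H^{s+1}(Q_k)}\lesssim e^{\max(b(p)-p)}.$$

On the other cubes, $\kappa_b=e^{b_1}\le e^2$. The same bound holds there, because $\|v\|_{H^{s+2}}\lesssim1$ and $\max(b(p)-p)\ge b_1-p_1\ge-4$. Summing over the $O(\Lambda^d)$ cubes gives
$$\|\kappa_b(v-\Pi v)\|_{H^{s+2}}+\Big(\sum_kv_k^2\Big)^{1/2}\lesssim e^{\max(b(p)-p)}.$$

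Now represent $\beta_f$ as $\Pi\beta_f+z/\kappa_b$, with $z=\kappa_b(\beta_f-\Pi\beta_f)$. Each $p$-derivative of $\kappa_b$ of order at most $t$ equals $\kappa_b$ times a polynomial in the $\phi_i$ with bounded coefficients. Apply Leibniz's rule and integrate over $Q^+$, which lies in a set of volume at most $(\Lambda+2)^m$. This gives
$$\|\beta_f\|_{\mathcal H}\lesssim\sup_{p\in Q^+}e^{\max(b(p)-p)}.$$
Since $b$ has bounded first derivatives, the supremum may be restricted to $Q$ at the cost of a constant.

*Step 2: the posterior standard deviation.* Choose $n$ points in $D$ with fill distance $h\le Cn^{-1/d}$. The posterior standard deviation of $\mathcal J_i$ is its supremum over those elements of the unit ball of $\mathcal H$ whose data vanish.

Let $v$ be the restriction of such an element to the parameter $p$. Since $t>m/2$, we can write $v=y+z/\kappa_b$, where $y$ is a combination of the interior $\psi_k$ and $\|z\|_{H^{s+2}}\le C$. With $G=e^{\max(p-b(p))}$, we have
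$$\|\kappa\nabla(z/\kappa_b)\|_{H^{s+1}}\lesssim G.$$

The support of $y$ is covered by cells of the grid $\rho\mathbb Z^d$ that lie in $D$. On each cell, after rescaling, $\nabla y$ belongs to a fixed finite-dimensional space of smooth functions, and $\kappa$ varies by a bounded factor. Equivalence of norms gives $\|\kappa\nabla y\|_{H^{s+1}}\lesssim\|\kappa\nabla y\|_{L^2}$. Combining the last two estimates,
$$\|\kappa\nabla v\|_{H^{s+1}}\lesssim\|\kappa\nabla v\|_{L^2}+G.$$

The residual $f=L_pv$ vanishes at the collocation points. Lemma S4 and the sampling inequality therefore give
$$\|f\|_{H^s}\lesssim\|\kappa\nabla v\|_{L^2}+G\lesssim\|f\|_{H^{s-1}}+G\lesssim h\|f\|_{H^s}+G.$$
For $n\ge C\Lambda^C$, the term $h\|f\|_{H^s}$ can be absorbed into the left side. Then $\|f\|_{H^s}\lesssim G$, and so $\|f\|_{L^2}\lesssim h^sG$. By Lemma S1,
$$|\mathcal J_iv|=\Big|\int f\,\partial_{p_i}U\Big|\lesssim h^sG.\qquad∎$$

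*Proof of Theorem 3.3.* For a prior stationary in the parameter, translation in $p$ is an isometry of $\mathcal H$. Its profile is therefore a constant vector $w$. For sufficiently small $\epsilon_0$, Theorem 3.1 shows that $\sigma(p)B(p)\le\epsilon$ forces
$$n\ge c\big(e^{\operatorname{osc}(p-w)}/\epsilon\big)^{d/s}.$$
Taking the supremum over $p\in P$ gives the lower bound on $N_{\rm loc}$.

For $N_{\rm glob}$, let $p,p'\in P$. Inequality (S4) at $p'$ gives $e^{w_i}\le Ce^{p_i'}B(P)$. Inserting this in (S5) at $p$,
$$\sigma(p)B(P)\ge c\min\{1,\ e^{p_i-p_i'}n^{-s/d}\}.$$
Thus $n\ge c(e^{p_i-p_i'}/\epsilon)^{d/s}$, and we take the supremum over $p$, $p'$ and $i$.

For the upper bounds, apply Theorem 3.2 with constant $b$. For $N_{\rm glob}$, take $b_i=\inf_{p\in P}p_i$. Then $\max(b-p)\le0$ and $\max(p-b)\le\operatorname{diam}P$ on $P$.

For $N_{\rm loc}$, choose $b$ with $\sup_{p\in P}\operatorname{osc}(p-b)\le\operatorname{rad}P+1$, and shift all its entries so that $b_1=0$. Since $\operatorname{rad}P\le\Lambda$, we have $|b|_\infty\le2\Lambda+1\le3\Lambda$, as required. In both cases, the condition $n\ge C\Lambda^C$ is absorbed in the polynomial factor. ∎

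*Proof of Proposition 4.1.* By (S1), the prior standard deviation of $\mathcal S$ is bounded independently of $p$. Thus $\sigma_{\mathcal S}\le\|\mathcal S\|_{\mathcal H^*}\le C$.

(a) Divide an annulus in $Z_i$ surrounding $\operatorname{supp}f_0$ into $n+1$ concentric open shells of equal thickness $4\delta$, where $\delta$ is of order $1/n$. One shell contains none of the spatial coordinates $x_j$ of the collocation points. Call $(x_j,p^j)$ *inner* if that shell encloses $x_j$.

Take the union of the balls of radius $2\delta$ about the inner points in $\mathbb R^{d+m}$, and mollify its indicator at radius $\delta$. The resulting function $\chi$ equals one near the inner points, vanishes near the other points, and is supported in $Z_i\times\mathbb R^m$. Its support has volume at most $Cn\delta^{d+m}$, and its derivatives of order $k$ are $O(\delta^{-k})$. By interpolation,
$$\|\chi\|_{H^{\nu+(d+m)/2}}\le C\sqrt n\,\delta^{-\nu}\le Cn^{\nu+1/2}.$$

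With $\Gamma$ as in Lemma S2, put
$$v(x,p')=e^{-p_i'}\theta(p'-p)\,(\Gamma*f_0)(x)\,\chi(x,p').$$
This function satisfies the equation at every collocation point. Since $1/q$ is smooth on $\overline{Z_i}$, we have $\|v\|_{\mathcal H}\le Ce^{-p_i}n^{\nu+1/2}$. The posterior mean $\bar\beta$ has minimal norm among functions that fit the data, so
$$|\mathcal S\bar\beta|\le Ce^{-p_i}n^{\nu+1/2}.$$
On the other hand, $\mathcal S\beta_f=\int Uf_0\ge c$ by Lemma S1. This proves (a).

(b) The hypothesis of Lemma S3 holds with $v=z\otimes\theta_p$, $M\le C$ and $s'+2=\nu+(d+m)/2$. Hence $E\ge c-Ce^{-p_i}n^{s'/d}$.

If all information is collected at $p$, take $v$ to be the element of minimal norm with $v(\cdot,p)=z$. The restriction of $k_\nu$ to a fixed parameter is a Matérn kernel on $\mathbb R^d$. The hypothesis therefore holds with $s'+2=\nu+d/2$. ∎

*Proof of Proposition 4.2.* The bump construction of Lemma S2 gives $r\in C_c^\infty(1,2)$ that vanishes at the collocation points, with $\int e^{-\lambda x}r=1$ and $\|r\|_{H^2}\le Cn^2$. The function
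$$z(x)=\int_0^xe^{\lambda(x-y)}(f-r)(y)\,dy$$
is supported in $[1,2]$ and satisfies $z'-\lambda z=f-r$. It therefore fits the data, and $\|z\|_{\mathcal H}\le C\|z\|_{H^3}\le Cn^2$.

The posterior mean has norm at most $\|z\|_{\mathcal H}$, and evaluation at $T$ has norm at most $CT$ on $\mathcal H$. This bounds the mean. The posterior standard deviation is at most the prior standard deviation, which is at most $CT$. ∎

*Proof of Corollary 4.3.* (a) Two distinct points $p,p'$ of $\{0\}\times\{0,\Lambda\}^{m-1}$ must use the same covariance up to amplitude. Let $w$ be its profile. Then
$$\operatorname{osc}(p-w)+\operatorname{osc}(p'-w)\ge\operatorname{osc}(p-p')\ge\Lambda.$$
Apply Theorem 3.1 at the point with the larger oscillation.

(b) The isometry preserves both norms in the definition of the profile, so $w_i(p)=w_k(p)$. Hence $\operatorname{osc}(p-w(p))\ge|p_i-p_k|$, and Theorem 3.1 applies. ∎

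*Proof of Proposition 4.4.* Part (a) is Theorem 3.2 with $b(p)=p$.

For (b), Theorem 3.2 gives $B(P_\Lambda)\lesssim1$. Take a grid of spacing $h\le\rho$. Let $\chi_1,\dots,\chi_n$ be its hat functions supported in $D$, with nodes $x_j$, so that $n\le Ch^{-d}$. Put $y=\partial_{p_i}U$ and $y_h=\sum_jy(x_j)\chi_j$. Lemma S5 and the embedding $H^{s+1}\subset C^1$ give
$$\kappa\big(|\nabla y|+|\nabla^2y|\big)\lesssim1.$$

On a cell whose vertices are all among the $x_j$, the function $y_h$ is the multilinear interpolant of $y$. Hence $\kappa|\nabla(y-y_h)|\lesssim h$ there. The rest of $D$ lies within distance $2\sqrt d\,h$ of $\partial D$ and has volume $O(h)$. On it, $\kappa\le e$ and $|y|\lesssim h$, so $|\nabla(y-y_h)|\lesssim1$. Altogether,
$$\|\kappa\nabla(y-y_h)\|_{L^1}\lesssim h.$$

If $\|v\|_{\mathcal H}\le1$, then $\|\nabla v(\cdot,p)\|_{L^\infty}\lesssim1$. If the data of $v$ also vanish, then $\int\kappa\nabla y_h\cdot\nabla v(\cdot,p)=0$, and (S2) gives
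$$|\mathcal J_iv|=\Big|\int\kappa\nabla(y-y_h)\cdot\nabla v(\cdot,p)\Big|\lesssim h.$$
Thus $\sigma(p)B(P_\Lambda)\lesssim h$, and it suffices to take $h=\epsilon/(C\Lambda^C)$. ∎
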